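# Near-Tight Sample Bounds for Metric-Fair Active Learning of Halfspaces under Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Cui and Wang (2022) stated a sample bound of $\tilde O(t/\alpha^2+t/\epsilon)$ for actively learning $t$-sparse halfspaces with classification error $\epsilon$ and metric-fairness error $\alpha$. They asked whether $1/\alpha^2$ can be reduced to $1/\alpha$. We study this question for isotropic log-concave marginals, a perfectly fair unit-norm target, adversarial noise rate $\eta=O(\epsilon)$, and a possibly unbounded metric. The output must have norm at least $1-\gamma$, with $\gamma$ bounded away from one. If $\eta=0$ or $\gamma\le 1/\log(1/\alpha)$, we show that the sample complexity is
$$\tilde\Theta\Big(\frac t\epsilon+t\cdot\min\Big\{\frac1\alpha,\ \frac1{\sqrt{\alpha\gamma}}+\frac{\eta}{\alpha\gamma}\Big\}\Big).$$
Thus $1/\alpha$ is the limit for unit-norm outputs, while with clean labels and fixed $\gamma>0$ the rate is $1/\sqrt\alpha$. The lower bound holds even when the metric is known and all labels are free. For $\gamma$ at least a constant multiple of $\alpha+\eta$, the upper bound is attained in polynomial time for general halfspaces, and for sparse ones up to a factor $\mathrm{poly}(t,1/\gamma)$.

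## 1. Introduction

Active learning is meant for applications in which labels are expensive. For halfspaces under log-concave marginals, it reaches error $\epsilon$ with a number of labels polylogarithmic in $1/\epsilon$ (Balcan & Long, 2013; Awasthi et al., 2017; Zhang, 2018). When the instances describe people, one may also require that similar individuals receive similar scores (Dwork et al., 2012), at least on all but an $\alpha$ fraction of pairs (Yona & Rothblum, 2018).

Shen et al. (2022) combined the two goals. In their approach fairness is paid for with unlabeled instances, whose number grows as $1/\alpha^2$, and they left open whether $1/\alpha$ suffices. We know of no earlier lower bound in terms of $\alpha$ for their model. Such a bound faces an obstacle: the learner knows the metric, so it could simulate the fairness constraints if it also knew the marginal. The difficulty must therefore be hidden inside an isotropic log-concave density.

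In this paper, we construct such densities and give algorithms that nearly match the resulting bound. The answer depends on two quantities absent from the earlier bound: the label noise, and how much the learner may shrink its scores.

### 1.1. Formal setup

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $D_X$, and let $\mathrm{err}_D(w):=\Pr(\mathrm{sign}(w\cdot x)\ne y)$. The learner draws instances and may request their labels. The number of instances is its *sample complexity*, and the number of requests is its *label complexity*. It is also given a metric $\zeta:\mathbb R^d\times\mathbb R^d\to[0,\infty)$.

**Definition 1** (Approximate metric-fairness). The fairness error of $w$ is
$$f_\zeta(w):=\Pr_{(x,x')\sim D_X\times D_X}\big(|w\cdot(x-x')|>\zeta(x,x')\big).$$

**Assumption 1.** $D_X$ is isotropic log-concave.

**Assumption 2.** Some $t$-sparse unit vector $w^*$ has $\mathrm{err}_D(w^*)\le\eta$ and $f_\zeta(w^*)=0$.

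Taking $t=d$ gives general halfspaces. Shen et al. (2022) also require $\zeta\le1$. We drop this requirement because it contradicts the two assumptions: isotropy gives $\mathbb E(w^*\cdot(x-x'))^2=2$.

Shrinking $w$ helps fairness without changing the classifier, so the scale of the output must be specified.

**Definition 2** (PACF learning with scale slack $\gamma$). A learner is probably approximately correct and fair with slack $\gamma\in[0,1)$ if, with probability $1-\delta$, its output satisfies
$$\mathrm{err}_D(\hat w)\le\epsilon,\qquad f_\zeta(\hat w)\le\alpha,\qquad 1-\gamma\le\|\hat w\|_2\le1.$$

The main algorithm of Shen et al. (2022) returns a point of the unit ball within $O(\epsilon)$ of a unit vector. This corresponds to $\gamma=O(\epsilon)$.

### 1.2. Main results

Our main result is a lower bound. It places no restriction on running time, and it does not require the output to be sparse or accurate.

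**Theorem 3** (Lower bound). *Fix $\bar\gamma\in[\frac12,1)$. There are $c,K>0$, depending only on $\bar\gamma$, such that the following holds for $d\ge5$, $2\le t\le d$, $0<\gamma\le\bar\gamma$ and $0<\alpha\le c$. Suppose an algorithm receives $\zeta$ and $n$ labeled examples and, whenever Assumptions 1 and 2 hold, returns with probability at least $2/3$ a vector with $\|\hat w\|_2\ge1-\gamma$ and $f_\zeta(\hat w)\le\alpha$.*

*(i) If $\alpha\le c\gamma/\log^3(8/\gamma)$, then even for $\eta=0$,*
$$n\ge\frac{c\,t}{\sqrt{\alpha\gamma}\,\log^4(8/\gamma)}.$$

*(ii) For every $\eta\ge0$,*
$$n\ge\frac{c\,t}{\alpha}\cdot\min\Big\{1,\frac\eta\gamma\Big\}\cdot\frac{\alpha^{K\gamma}}{\log^5(1/\alpha)}.$$

The factor $\alpha^{K\gamma}$ is at least a constant when $\gamma\le1/\log(1/\alpha)$. The next result shows that the square root in part (i) is the true behavior.

**Theorem 4** (Upper bound). *Suppose Assumptions 1 and 2 hold, $\alpha\le\gamma$, and $\eta\le c\min\{\epsilon,\gamma\}$ for a small absolute constant $c$. Algorithm 1 PACF learns with slack $\gamma$ and returns a $t$-sparse vector. It uses $\tilde O(t)$ labels and*
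$$\tilde O\Big(\frac t\epsilon+\frac t{\sqrt{\alpha\gamma}}+\frac{t\eta}{\alpha\gamma}\Big)$$
*samples. Its running time is $\binom dt$ times a polynomial, and so is polynomial for general halfspaces.*

For sparse halfspaces, the same dependence on $\alpha$ is available in polynomial time.

**Theorem 5** (Attribute efficiency). *Under the conditions of Theorem 4, Algorithm 2 PACF learns with slack $\gamma$ in polynomial time. It uses $\tilde O(t)$ labels and $\tilde O\big(t/\epsilon+t^{3/2}/\sqrt{\alpha\gamma^3}+t^2\eta/(\alpha\gamma^3)\big)$ samples.*

**Corollary 6** (Optimal rate). *Let $d\ge5$, $2\le t\le d$ and $0\le\gamma\le\bar\gamma<1$. Let $\delta$ be a small constant, and let $\epsilon,\alpha\le c$ and $\eta\le c\epsilon$ for a small $c=c(\bar\gamma)$. If $\eta=0$ or $\gamma\le1/\log(1/\alpha)$, the optimal sample complexity under Assumptions 1 and 2, with no limit on running time, is*
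$$\tilde\Theta\Big(\frac t\epsilon+t\cdot\min\Big\{\frac1\alpha,\ \frac1{\sqrt{\alpha\gamma}}+\frac{\eta}{\alpha\gamma}\Big\}\Big).$$
*For $\gamma=0$ the minimum is read as $1/\alpha$.*

*Table 1.* **Comparison of sample bounds.** The additive term $t/\epsilon$ is omitted. Our rows are cases of Corollary 6.

| Work | Slack $\gamma$ | Noise $\eta$ | Samples |
|---|---|---|---|
| Shen et al. (2022), as stated | $O(\epsilon)$ | $O(\epsilon)$ | $\tilde O(t/\alpha^2)$ |
| This work | $0$ | $0$ to $c\epsilon$ | $\tilde\Theta(t/\alpha)$ |
| This work, $\epsilon\le1/\log(1/\alpha)$ | $\epsilon$ | $c\epsilon$ | $\tilde\Theta(t/\alpha)$ |
| This work | $\epsilon$ | $0$ | $\tilde\Theta(t/\sqrt{\alpha\epsilon})$ |
| This work | positive constant | $0$ | $\tilde\Theta(t/\sqrt\alpha)$ |

### 1.3. Overview of our techniques

**1) Log-concave instances that carry certificates.** We append to each instance a coordinate equal to a convex function of the others plus an exponential variable. The function is a known paraboloid with shallow dents, whose positions depend on a hidden direction $v$. An instance below the paraboloid must lie in a dent, which certifies an interval for its projection onto $v$. A single known metric can then impose tight constraints on such instances while remaining perfectly fair to every possible target. Satisfying these constraints requires correlation with $v$, about which each example reveals little.

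**2) Violations form a graph of small degree.** Suppose a vector within distance $\rho$ of $w^*$ is shrunk by a factor $1-\gamma/2$. It can then violate fairness essentially only on pairs whose target scores differ by $\tilde O(\rho/\gamma)$. Each individual has few such partners. Checking all pairs of $n$ instances therefore gives fairness error $\tilde O(\frac tn\cdot\frac\rho\gamma)$. Active learning supplies $\rho=\tilde O(t/n+\eta)$, so with clean labels the fairness error decays as $n^{-2}$.

### 1.4. Roadmap

Section 2 reviews related works and Section 3 fixes notation. Section 4 gives the construction and the algorithms, and Section 5 states their key properties. Section 6 concludes. Complete proofs are in the appendix.

## 2. Related Works

**Fairness.** Yona & Rothblum (2018) proved generalization of metric-fairness using a matching of the sample, and noted that their analysis gains nothing from using all pairs. Shen et al. (2022), the closest work to ours, also use a matching. We do not rely on their guarantees. Kim et al. (2018) prove lower bounds for a different fairness notion, where the metric is unknown and is accessed through samples.

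**Active learning.** The margin-based method originates with Balcan et al. (2007). We use the sparse, noise-tolerant version of Zhang (2018) as a subroutine. The term $t/\epsilon$ is necessary even without fairness (Long, 1995; Balcan & Long, 2013).

**Tools.** Lifting a log-concave density to an epigraph is a standard device. Hiding information in small caps is familiar from lower bounds for convex sets and log-concave densities (Klivans et al., 2008; Kim & Samworth, 2016). Clémençon et al. (2008) exploit the reduced variance of complete U-statistics for fast rates in ranking. Our Lemma 14 is an elementary inequality of Janson–Suen type (Janson, 1998). Algorithm 2 adapts the iterative peeling idea of Kelner et al. (2023) and uses Maurey's sparsification (Pisier, 1981).

## 3. Preliminaries

We take $\epsilon,\alpha,\delta\le\frac12$. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $d/(\alpha\epsilon\delta)$. Unsubscripted $c,K$ are positive constants that may change between appearances. In the lower bound they may depend on $\bar\gamma$, and elsewhere they are absolute.

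We write $\|\cdot\|$ for the Euclidean norm, $w_T$ for the restriction of $w$ to the coordinates $T$, and $\Phi$ for the standard normal distribution function. For a pair $(x,x')$ we abbreviate $z=x-x'$ and $\zeta=\zeta(x,x')$.

## 4. Main Construction and Algorithms

### 4.1. The hard instances

The construction has two free parameters, $0<\Delta\le10^{-3}$ and $L\ge2$. Put
$$\lambda=1-\bar\gamma,\quad \kappa=\frac1L+\frac{3\gamma L}\lambda,\quad \tau=L+\kappa,\quad r=\frac{\gamma\Delta}{2\kappa},\quad q=e^{-L^2/2}.\tag{1}$$
Note that $r\le\gamma\Delta L$ and $3rL\le\lambda\Delta/2$.

Let $t'=\min\{t-1,d-2\}\ge t/2$. The hidden direction $v\in\mathbb R^{d-2}$ has its first $t'$ entries in $\{\pm1/\sqrt{t'}\}$ and the others zero.

**Base variables.** For $a\in\mathbb R$ and $u\in\mathbb R^{d-2}$, let
$$\sigma=\frac{\max\{|a|-a_0,0\}}\Delta,\qquad Q(a,u)=\frac{\sigma^2+\|u\|^2}4.$$
Draw $(a,u)$ with density proportional to $e^{-2Q}$ on $\{|a|\le a_0+\Delta\}$. Then $u$ is standard Gaussian and independent of $a$. By continuity we can choose $a_0>0$ so that $a$ has variance one. By Lemma 17, the density of $a$ lies in $[e^{-1/2}/8,1]$ on its support.

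**Dents.** Define the intervals
$$I_A=\big(\tfrac34-\tfrac\lambda{20},\tfrac34\big),\quad I_B=\big(\tfrac14,\tfrac14+\tfrac\lambda{20}\big),\quad G_A=\big(-\tau-\tfrac1L,-\tau\big),\quad G_B=(-L,L).$$
Take smooth $[0,1]$-valued functions $\chi_A,\chi_B,\varphi_A,\varphi_B$ that vanish outside these four intervals, respectively, such that:

- $\chi_A,\chi_B,\varphi_A$ equal one on the middle third of their intervals;
- $\varphi_B$ is even and equals one on $[-L+1/L,L-1/L]$;
- for $j=1,2$, all $j$-th derivatives are bounded by $KL^j$.

With $g=\mathrm{sign}(a)\,v\cdot u$, set
$$H_v(a,u)=h\big(\chi_A(\sigma)\varphi_A(g)+\chi_B(\sigma)\varphi_B(g)\big).$$
Here $h=c/L^2\le1$ is small enough that the Hessian in $(\sigma,g)$ has operator norm at most $\frac12$.

**Marginal and target.** Draw an independent standard exponential variable $\xi$, and let
$$p=Q(a,u)-H_v(a,u)+\xi,\qquad x=\Big(a,\ u,\ \frac{p-\mu}\nu\Big),$$
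where $\mu$ and $\nu$ are the mean and standard deviation of $p$. By rotation invariance of $u$, they do not depend on $v$. Let $D_v$ be the law of $x$. The target is the $t$-sparse unit vector
$$w_v=(1,rv,0)/\sqrt{1+r^2}.$$

**Metric.** Let $R$ be the reflection $(a,u,p)\mapsto(-a,-u,p)$, and let
$$A=\{a>0,\ \sigma\in I_A,\ p<Q\},\qquad B=\{a>0,\ \sigma\in I_B,\ p<Q\}.$$
Assign an interval $J(x)$ to each $x\in\mathbb R^d$:

- $J(x)=a+rG_A$ on $A$, and $J(x)=a+rG_B$ on $B$;
- $J(x)=-J(Rx)$ on $RA\cup RB$;
- $J(x)=[-2\|x\|-1,\,2\|x\|+1]$ elsewhere.

Set $\zeta(x,x)=0$ and, for $x\ne x'$,
$$\zeta(x,x')=\sup\{|s-s'|:s\in J(x),\ s'\in J(x')\}.\tag{2}$$
The sets $A,B$ and the function $\zeta$ do not depend on $v$.

### 4.2. Hyper-parameter setting for the algorithms

Let $\ell=K\log\frac d{\alpha\epsilon\delta}$, $k=\lceil\log_2(8/\alpha)\rceil$ and $\theta=1/(3000\sqrt k)$. The output sparsity is $V=t$ in Algorithm 1 and $V=\lceil Kt^2\ell^4/\gamma^2\rceil$ in Algorithm 2. With $c_0$ from Lemma 18 and a small constant $c_2$, set
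$$\rho=\max\Big\{\frac\eta{c_0},\ c_2\min\Big\{\epsilon,\sqrt{\frac{\alpha\gamma t}V}\Big\}\Big\},\quad b=\frac{9\rho}\gamma\Big(1+\log\frac4\alpha\Big),\quad m=\Big\lceil\frac{KkV\ell b}\alpha+\frac1b\Big\rceil.\tag{3}$$
The conditions of Theorem 4 give $\rho\le c_2\min\{\epsilon,\gamma\}$.

The set of scales $\mathcal S$ consists of $\rho,\rho/2,\rho/4,\dots$, ending at the first value $s_{\min}\le\alpha/8$. To *round* a vector is to round each entry toward zero to a multiple of $\beta$, where $1/\beta=\lceil8d\ell/(\gamma\theta s_{\min})\rceil$.

Both algorithms first use Lemma 18 to find a $t$-sparse unit vector $w_0$ with $\|w_0-w^*\|\le\rho$. No further labels are requested. They then draw fresh instances $x_1,\dots,x_m,x'_1,\dots,x'_m$ and form the set $\mathcal P$ of all $m^2$ pairs $(x_i,x'_j)$. Let
$$W=\{w:\|w-w_0\|\le\rho,\ \ |w\cdot z|\le\zeta\text{ on all of }\mathcal P\},\qquad \|e\|_\star=\max\Big\{\|e\|,\ \max_{\mathcal P}|e\cdot z|\Big\}.$$

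**Definition 7** (Certified vector). A vector $w$ is *$s$-certified* if:

1. $w\in\beta\mathbb Z^d$ and $\|w\|_0\le V$;
2. $\|w-(1-\gamma/2)w_0\|\le2\rho$;
3. $|w\cdot z|\le\zeta$ on every pair of $\mathcal P$ with $\zeta\ge s$.

### 4.3. Learning with the optimal sample size

> **Algorithm 1**
>
> 1. Compute $w_0$ and $\mathcal P$.
> 2. Find a $t$-sparse $w\in W$, solving one convex program for each support of size $t$.
> 3. Round $(1-\gamma/2)w$ and return the result.

### 4.4. Learning sparse halfspaces in polynomial time

Given $T\subseteq[d]$ and a scale $s$, a *witness* for $i\notin T$ is a vector $\psi$ satisfying
$$\psi_i=1,\quad\|\psi_{T^c}\|_1\le t,\quad\|\psi\|_\infty\le1/s,\quad|\psi\cdot z|\le\theta\ \text{ on all pairs of }\mathcal P\text{ with }\zeta<2s.$$
Its existence can be decided by linear programming.

> **Algorithm 2**
>
> Compute $w_0$ and $\mathcal P$. For each $s\in\mathcal S$, in increasing order:
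>
> 1. Set $T\leftarrow\mathrm{supp}(w_0)$.
> 2. Repeat $t$ times: find all indices that have a witness. If there are fewer than $2k^2t$, add them to $T$. Otherwise go to Step 3.
> 3. Find $w\in W$ with $\|w_{T^c}\|_1\le2ts/\theta$. If there is none, move to the next scale.
> 4. Sparsify $w_{T^c}$ by Lemma 19 with tolerance $\gamma s/4$. Multiply the whole vector by $1-\gamma/2$ and round it. Return the result if it is $s$-certified.

## 5. Performance Guarantees

The following statement summarizes the construction.

**Proposition 8.** *There are $c_1\in(0,1]$ and $K_1>0$, depending only on $\bar\gamma$, with the following property. If*
$$\alpha\le c_1\Delta^2L^{-5}q^{1+K_1\gamma},\tag{4}$$
*then any algorithm as in Theorem 3 needs $n\ge ct/\big(L^4\Delta(q+\gamma)\big)$. If also $\gamma\Delta L\le\eta$, it needs $n\ge ct/(L^4\Delta q)$.*

For the algorithms, let $s^*$ be the largest $s\in\mathcal S$ with $\Pr(\zeta<s)\le\alpha/4$. It exists because $\Pr(\zeta<s)\le\Pr(|w^*\cdot z|<s)\le2s$.

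**Proposition 9** (Generalization of fairness). *Under the conditions of Theorem 4, suppose $\|w_0-w^*\|\le\rho$. With probability $1-\delta/5$, every $s^*$-certified vector meets the three requirements of Definition 2.*

### 5.1. Proof sketch of Theorem 3

Ignore logarithms and the factor $q^{K_1\gamma}$. The sets $A$ and $B$ have masses $\Delta q$ and $\Delta$. A vector uncorrelated with $v$ violates a constant fraction of the pairs in $A\times B$ or in its mirror image, so we can take $\alpha\approx\Delta^2q$.

An instance reveals about $\Delta q$ nats about $v$, and a clean label reveals about $\gamma\Delta$ more. Balancing with $q\approx\gamma$ gives $\sqrt{\alpha\gamma}$ nats per example, while about $t$ nats are needed.

With noise, the adversary can make the labels uninformative as long as $\gamma\Delta\lesssim\eta$. Each example then reveals only $\alpha/\Delta$ nats, and we take $\Delta\approx\min\{1,\eta/\gamma\}$.

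## 6. Conclusion and Future Works

We determined the sample complexity of metric-fair learning of halfspaces under isotropic log-concave marginals, up to logarithmic factors, when the target is perfectly fair and either the labels are clean or $\gamma\le1/\log(1/\alpha)$.

Two gaps remain. With noisy labels and larger $\gamma$, our bounds differ by the factor $\alpha^{K\gamma}$. For sparse halfspaces, our polynomial-time algorithm does not attain the optimal dependence on $t$ and $\gamma$. We also leave open the rate for targets that are only approximately fair.

## A. Properties of the Hard Instances

**Lemma 10.** *Each $D_v$ is isotropic log-concave. The function $\zeta$ is a metric, and $f_\zeta(w_v)=0$ under $D_v$. Both $D_v$ and $\zeta$ are invariant under $R$.*

*Proof.* On $\{|a|\le a_0+\Delta\}$, the density of $(a,u,p)$ is proportional to
$$\exp\big(-p-(Q+H_v)\big)\cdot\mathbf 1\{p\ge Q-H_v\}.$$
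It is log-concave if both $Q+H_v$ and $Q-H_v$ are convex.

On $\{|a|<a_0+\Delta/4\}$ both equal the convex function $Q$. On each of the slabs $\{a>a_0\}$ and $\{a<-a_0\}$, the pair $(\sigma,\mathrm{sign}(a)u)$ is a system of affine coordinates. In these coordinates $Q$ has Hessian $I/2$, and the Hessian of $H_v$ has norm at most $1/2$. The three regions are relatively open and cover the domain. Hence $Q\pm H_v$ are locally convex, and so convex.

Both $Q$ and $H_v$ are even in $(a,u)$, so $D_v$ is $R$-invariant. Consequently $p$ is uncorrelated with the isotropic vector $(a,u)$, and $x$ is isotropic.

The intervals $J(x)$ are nondegenerate, so (2) is positive. The triangle inequality follows by inserting any point of the middle instance's interval. Invariance follows from $J(Rx)=-J(x)$.

Finally, $p<Q$ means $\xi<H_v$, which forces $H_v>0$. Thus, almost surely, $v\cdot u\in G_A$ on $A$ and $v\cdot u\in G_B$ on $B$. With the reflection symmetry and $|a+rv\cdot u|\le2\|x\|$, this gives $a+rv\cdot u\in J(x)$ almost surely. So $(1,rv,0)$ is perfectly fair, and hence so is the shorter vector $w_v$. □

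**Lemma 11.** *Every $(x,x')\in A\times B$ satisfies $\zeta(x,x')<(1-\gamma)(a-a')$. Moreover,*
$$D_v(A)\,D_v(B)\ge c\Delta^2L^{-5}q^{1+K_1\gamma}.$$

*Proof.* On $A\times B$ we have $(1-\lambda/5)\Delta/2<a-a'<\Delta/2$. For $s\in J(x)$ and $s'\in J(x')$, (1) gives
$$s-s'\le a-a'-r\kappa=a-a'-\gamma\Delta/2<(1-\gamma)(a-a').$$
Since $\gamma+\lambda\le1$, it also gives
$$s-s'\ge a-a'-r\kappa-3rL\ge a-a'-\Delta/2>-\lambda\Delta/10>-(1-\gamma)(a-a').$$
The strict gaps are uniform in $s,s'$, which proves the first claim.

Where $H_v=h$, the event $\xi<H_v$ has conditional probability at least $h/2$. Hence
$$D_v(B)\ge c\Delta L^{-2},\qquad D_v(A)\ge c\Delta L^{-3}e^{-(\tau+1/L)^2/2}.$$
As $\tau+1/L=(1+3\gamma/\lambda)L+2/L$, we have $(\tau+1/L)^2\le(1+K_1\gamma)L^2+K$. This proves the second claim. □

Put $\Lambda=\tau+1/L+L$, so that $4\le\Lambda\le KL$.

**Lemma 12** (Fairness forces correlation). *Let $w=(w_a,w_u,w_p)$ satisfy $w_a\ge0$, $\|w\|\ge1-\gamma$ and $w_u\cdot v\le\|w_u\|/(2\Lambda)$. Then $f_\zeta(w)\ge D_v(A)D_v(B)/20$ under $D_v$.*

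*Proof.* Draw $x$ from $D_v$ conditioned on $A$, and independently $x'$ conditioned on $B$. Write $u=gv+u_\perp$, and likewise for $u'$. Membership in $A$ or $B$ depends only on $(a,g,\xi)$. So $u_\perp,u'_\perp$ remain independent standard Gaussians on $v^\perp$, independent of these triples. Also $g'$ is symmetric, since $\varphi_B$ is even.

Write $w_u=\omega v+w_\perp$ with $w_\perp\perp v$. With probability at least $\Phi(-1)/2>0.079$,
$$g'\ge0\qquad\text{and}\qquad w_\perp\cdot(u_\perp-u'_\perp)\ge\sqrt2\,\|w_\perp\|.$$
On this event $2\le g'-g\le\Lambda$, and we claim that
$$w_u\cdot(u-u')\ge\|w_u\|/2.\tag{5}$$
If $\omega\le0$, the left side is at least $2|\omega|+\sqrt2\|w_\perp\|\ge\|w_u\|$. If $\omega>0$, then $\|w_\perp\|\ge0.99\|w_u\|$, and the left side is at least $1.4\|w_u\|-\Lambda\omega\ge0.9\|w_u\|$.

Next consider the last coordinate. We have $\nu\le\sqrt{d/8}+2\le2\sqrt d$. The variable $p-p'$ is $\|u_\perp\|^2/4$ plus an independent term. As $d-3\ge2$, the chi-squared variable $\|u_\perp\|^2$ is log-concave, so its density is at most $1/\sqrt{2(d-3)}$. Therefore
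$$\Pr\big(|p-p'|/\nu\le\Delta\big)\le\frac{8\Delta\nu}{\sqrt{2(d-3)}}\le18\Delta\le0.018.$$

With probability at least $1/20$, both (5) and $|p-p'|/\nu>\Delta$ hold. In that case, using $a-a'<\Delta/2$ and Lemma 11,
$$\begin{aligned}\max\{|w\cdot(x-x')|,\ |w\cdot(Rx-Rx')|\}&\ge w_a(a-a')+w_u\cdot(u-u')+|w_p|\,|p-p'|/\nu\\&\ge(a-a')\big(w_a+\|w_u\|+|w_p|\big)\\&\ge(1-\gamma)(a-a')>\zeta(x,x').\end{aligned}$$
So $w$ violates fairness on $(x,x')$ or on $(Rx,Rx')$. The reflection preserves $D_v$ and $\zeta$, and $RA\times RB$ is disjoint from $A\times B$. The lemma follows. □

We use two labelings: the *clean* labels $y=\mathrm{sign}(w_v\cdot x)$ and the *noisy* labels $y=\mathrm{sign}(a)$.

**Lemma 13** (Information). *Let $v$ be uniform. Its mutual information with $n$ examples is at most $Kn(\Delta qL^2+r)$ for clean labels, and at most $Kn\Delta qL^2$ for noisy labels. For noisy labels, $\mathrm{err}_D(w_v)\le r$.*

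*Proof.* It suffices to bound the Kullback–Leibler divergence of one example from a reference law independent of $v$. We build the reference one variable at a time and apply the chain rule.

Give $(a,u)$ its true law. If $\sigma=0$, give $p-Q$ the law of $\xi$, which is also its true law. If $\sigma>0$, an event of probability at most $2\Delta$, give $p-Q$ the law
$$(1-q)\,\mathrm{Law}\big(\xi-h\chi_B(\sigma)\big)+q\,\mathrm{Law}(\xi-1).$$
The true conditional law is that of $\xi-H_v$.

When $|g|\le L-1/L$, we have $H_v=h\chi_B(\sigma)$, so the likelihood ratio is at most $1/(1-q)$. Otherwise the ratio is at most $e/q$, because $0\le H_v\le1$. Given $a$, the latter case has probability at most $2e^{-(L-1/L)^2/2}\le2eq$. The divergence for $x$ is therefore at most
$$2\Delta\big(2q+2eq(1+L^2/2)\big)\le K\Delta qL^2.$$

Noisy labels add nothing. Given $a$, a clean label differs from $\mathrm{sign}(a)$ with probability $\pi(a)=\Phi(-|a|/r)$. Let the reference flip $\mathrm{sign}(a)$ with this probability. Writing $\mathsf h$ for binary entropy, the label contributes
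$$\mathbb E\,\mathsf h(\pi(a))\le r\int_{\mathbb R}\mathsf h\big(\Phi(-|s|)\big)\,ds\le Kr.$$
Likewise, the noise rate is $\mathbb E\,\pi(a)\le r\int_{\mathbb R}\Phi(-|s|)\,ds\le r$. □

## B. Sample Complexity Lower Bound

### B.1. Proof of Proposition 8

Draw $v$ uniformly and run the algorithm on $D_v$ with the metric (2). Use clean labels for the first claim and noisy labels for the second. The assumptions hold by Lemmas 10 and 13 and the bound $r\le\gamma\Delta L$. Negating the output if necessary, assume $\hat w_a\ge0$.

For small enough $c_1$, condition (4) and Lemmas 11 and 12 show that the event
$$\hat w_u\cdot v>\|\hat w_u\|/(2\Lambda)$$
has probability at least $2/3$. If $v$ were independent of $\hat w$, symmetry and Hoeffding's inequality would bound its probability by $\pi_0=\min\{\frac12,e^{-t'/(8\Lambda^2)}\}$.

Let $\mathrm{kl}$ denote binary relative entropy. By data processing and Pinsker's inequality,
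$$I(v;\hat w)\ge\mathrm{kl}\big(\tfrac23\,\big\|\,\pi_0\big)\ge\max\Big\{\frac1{18},\ \frac{t'}{12\Lambda^2}-\log2\Big\}\ge\frac{ct}{L^2}.$$
The metric carries no information about $v$, so Lemma 13 gives both claims. □

### B.2. Proof of Theorem 3

*(i)* Take $L^2=2\log(8/\gamma)$. Then $L\ge2$, $q=\gamma/8$ and $q^{K_1\gamma}\ge c$. Condition (4) holds with $\Delta=K\sqrt{\alpha L^5/\gamma}$, and the hypothesis on $\alpha$ ensures $\Delta\le10^{-3}$. Proposition 8 gives $n\ge ct/(L^{13/2}\sqrt{\alpha\gamma})$, which implies the claim.

*(ii)* Assume $\eta>0$, and set
$$L_0=\sqrt{2\log(1/\alpha)},\qquad\Delta=\frac{\min\{1,\eta/\gamma\}}{10^3L_0},\qquad q=\frac{\alpha^{1-K_1\gamma}L_0^5}{c_1\Delta^2}\ge\alpha.$$
It suffices to show that
$$n\ge c\,t\,\Delta\,\alpha^{K_1\gamma-1}/L_0^9.\tag{6}$$

If $q\le e^{-2}$, then $L=\sqrt{2\log(1/q)}$ lies in $[2,L_0]$. Condition (4) holds because $q^{K_1\gamma}\ge\alpha^{K_1\gamma}$. Also $\gamma\Delta L\le\eta$. The second claim of Proposition 8 gives (6).

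If $q>e^{-2}$, then $\Delta\alpha^{K_1\gamma}\le K\sqrt\alpha\,L_0^{5/2}$. In this case (6) follows from $n\ge ct/\sqrt\alpha$, which is part (i) with slack $\bar\gamma$. That part applies because a learner with slack $\gamma$ also has slack $\bar\gamma$. □

## C. Approximate Metric-Fairness Guarantee

**Lemma 14** (Hitting a graph of small degree). *Let $G\subseteq\mathbb R^d\times\mathbb R^d$ have mass at least $\varepsilon_0$ under $D_X\times D_X$. Suppose every section of $G$, in either coordinate, has mass at most $\Gamma$. If $m\Gamma\ge1$, then*
$$\Pr(\mathcal P\cap G=\emptyset)\le2e^{-m\varepsilon_0/(4\Gamma)}.$$

*Proof.* Let $U_i=\{x':(x_j,x')\in G\text{ for some }j\le i\}$ and $P_i=D_X(U_i)$, with $P_0=0$.

Suppose $P_{i-1}\le\varepsilon_0/(2\Gamma)$. The pairs of $G$ whose second entry lies in $U_{i-1}$ then have mass at most $\varepsilon_0/2$. Given the past, the increment $P_i-P_{i-1}$ therefore lies in $[0,\Gamma]$ and has mean at least $\varepsilon_0/2$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
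$$\mathbb E\big[e^{-(P_i-P_{i-1})/\Gamma}\mid x_1,\dots,x_{i-1}\big]\le e^{-\varepsilon_0/(4\Gamma)}.$$
The sequence $P_i$ is nondecreasing, so induction gives
$$\mathbb E\big[e^{-P_m/\Gamma}\,\mathbf 1\{P_m\le\varepsilon_0/(2\Gamma)\}\big]\le e^{-m\varepsilon_0/(4\Gamma)}.$$
The probability of missing $G$ is $\mathbb E(1-P_m)^m\le\mathbb Ee^{-mP_m}$. Split according to whether $P_m\le\varepsilon_0/(2\Gamma)$, and use $m\ge1/\Gamma$ when it is. □

Call a set of pairs *admissible* if it has mass at least $\alpha/8$ and lies in $\{|w^*\cdot z|\le b\}$. Its sections have mass at most $2b$ by Lemma 17. With a sufficiently large constant in the definition of $m$, Lemma 14 and a union bound give the following.

**(H)** For any fixed family of $e^{O(kV\ell)}$ admissible sets, with probability $1-\delta/5$, the set $\mathcal P$ meets every member.

### C.1. Proof of Proposition 9

Fix $w$ satisfying conditions 1 and 2 of Definition 7. There are $e^{O(V\ell)}$ such vectors. Write $w=(1-\gamma/2)w^*+e$, so that $\|e\|\le3\rho$.

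For small $c_2$ we have $2\rho\le\gamma/2$, hence $1-\gamma\le\|w\|\le1$. The angle between $w$ and $w^*$ is $O(\rho)$, hence $\mathrm{err}_D(w)\le\eta+K\rho\le\epsilon$.

Almost surely, a pair on which $w$ violates fairness satisfies
$$|w^*\cdot z|\le\zeta<(1-\gamma/2)|w^*\cdot z|+|e\cdot z|.$$
If also $|w^*\cdot z|>b$, then $|e\cdot z|>\gamma b/2$. The variable $e\cdot z$ is centered and log-concave, with standard deviation at most $3\sqrt2\rho$. By Lemma 17 and (3), this event has probability at most $\alpha/4$.

Since $\Pr(\zeta<s^*)\le\alpha/4$, it follows that whenever $f_\zeta(w)>\alpha$, the set
$$\{|w\cdot z|>\zeta,\ \ \zeta\ge s^*,\ \ |w^*\cdot z|\le b\}$$
is admissible. By (H), every such $w$ fails condition 3. □

## D. PACF Guarantee, Sample Complexity, and Label Complexity

Except with probability $2\delta/5$, we have $\|w_0-w^*\|\le\rho$ and $\|z\|_\infty\le\ell$ on $\mathcal P$. The latter follows from Lemma 17, since $m$ is polynomial in $d/(\alpha\epsilon\delta)$. We work on this event. Then $w^*\in W$ almost surely, and rounding moves a vector by at most $\beta d\ell\le\gamma\theta s_{\min}/8$ in $\|\cdot\|_\star$.

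**Lemma 15.** *If $w\in W$, $s\in\mathcal S$ and $\|\tilde w-(1-\gamma/2)w\|_\star\le\gamma s/2$, then $\tilde w$ satisfies conditions 2 and 3 of Definition 7.*

*Proof.* Condition 2 follows from $s\le\rho$. On pairs with $\zeta\ge s$, we have $|\tilde w\cdot z|\le(1-\gamma/2)\zeta+\gamma s/2\le\zeta$. □

Both algorithms use at most $3\gamma s/8$ of this tolerance. Their convex programs therefore need only be solved to inverse-polynomial accuracy.

**Lemma 16** (Peeling). *Except with further probability $\delta/5$, Steps 1 and 2 of Algorithm 2 at scale $s=s^*$ produce a set $T$ with $\|w^*_{T^c}\|_1\le2ts/\theta$.*

*Proof.* If $s=\rho$, then $T\supseteq\mathrm{supp}(w_0)$ gives $\|w^*_{T^c}\|_1\le\sqrt t\rho$, which suffices. Otherwise $\Pr(\zeta<2s)>\alpha/4$ by the definition of $s^*$.

*A uniform event.* Consider the $k\times d$ matrices $U$ with $UU^\top\succeq I/4$ whose rows are $V$-sparse vectors of $\beta\mathbb Z^d$, with entries bounded by $t+1/s$. There are $e^{O(kV\ell)}$ of them. For each, $Uz$ is log-concave with covariance at least $I/2$. By Lemma 17,
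$$\Pr\big(\|Uz\|_\infty\le2\theta\big)\le\big(4\theta\cdot256\sqrt{2k}\big)^k\le2^{-k}\le\alpha/8.$$
As $2s\le b$, the set $\{\zeta<2s,\ \|Uz\|_\infty>2\theta\}$ is admissible up to a null set. By (H), we may assume that $\mathcal P$ meets all these sets.

*No round stops early.* Suppose some round finds $M=2k^2t$ indices $i$ with witnesses $\psi^{(i)}$. For a uniformly random $k$-subset $F$ of them,
$$\mathbb E\sum_{i\ne j\in F}|\psi^{(i)}_j|\le(k/M)^2\cdot Mt=\tfrac12.$$
Fix an $F$ for which the sum is at most $1/2$. For each $i\in F$, sparsify $\psi^{(i)}$ outside $T\cup F$ with tolerance $\theta/2$, and round it. The result is $V$-sparse, by Lemma 19 and $|T|\le t+tM$.

These vectors form the rows of a matrix $U$. Its submatrix on the columns $F$ has unit diagonal and off-diagonal absolute sum at most $1/2$, so $UU^\top\succeq I/4$. Thus $U$ belongs to the family above. But $\|Uz\|_\infty\le2\theta$ on every pair of $\mathcal P$ with $\zeta<2s$, a contradiction.

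*Large coordinates are found.* In any round, let $w_i^*$ be an entry outside $T$ of largest magnitude. If $|w_i^*|\ge2s/\theta$, then $w^*/w_i^*$ is a witness and $i$ is added. After $t$ rounds, all remaining entries are smaller than $2s/\theta$. At most $t$ of them are nonzero. □

### D.1. Proof of Theorems 4 and 5

By Lemma 15, the output of Algorithm 1 is $s_{\min}$-certified.

If Algorithm 2 reaches scale $s=s^*$, Step 3 is feasible by Lemma 16. Except with probability $\delta/5$, Step 4 then produces a vector with at most
$$|T|+K\ell^3\Big(\frac{2ts/\theta}{\gamma s/4}\Big)^2\le V$$
nonzero entries. This vector is $s^*$-certified by Lemma 15. So the algorithm stops at some scale $s\le s^*$.

A vector certified at a scale $s\le s^*$ is also $s^*$-certified. Proposition 9 therefore gives the PACF guarantee for both algorithms, with total failure probability at most $\delta$.

Only Lemma 18 uses labels. By (3), the number of samples is
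$$\tilde O\Big(\frac t\rho+\frac{V\rho}{\alpha\gamma}\Big)=\tilde O\Big(\frac t\epsilon+\sqrt{\frac{tV}{\alpha\gamma}}+\frac{V\eta}{\alpha\gamma}\Big).$$
Substituting the two values of $V$ gives the stated bounds. Algorithm 1 solves $\binom dt$ convex programs of polynomial size, and Algorithm 2 solves polynomially many. □

### D.2. Proof of Corollary 6

*Upper bound.* If $\alpha\le\gamma$ and $\eta\le c\gamma$, apply Theorem 4. Otherwise the minimum is $\Theta(1/\alpha)$, and a standard argument suffices.

Find $w_0$ within $c_2\epsilon$ of $w^*$ by Lemma 18. Return any $t$-sparse unit vector within $c_2\epsilon$ of $w_0$ that is fair on $\tilde O(t/\alpha)$ independent pairs. The target is such a vector. The sets $\{(z,\zeta):|w\cdot z|>\zeta\}$, over $t$-sparse $w$, have VC dimension $O(t\log d)$. The realizable VC bound (Blumer et al., 1989) then gives fairness error at most $\alpha$.

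*Lower bound.* Learning homogeneous halfspaces under the standard Gaussian on $\mathbb R^t$ needs $\Omega(t/\epsilon)$ examples (Long, 1995; Balcan & Long, 2013). This is a special case of our problem, since every unit vector is perfectly fair for the Euclidean metric.

Let $\gamma'=K\alpha\log^3(1/\alpha)$. For large enough $K$, the hypothesis of Theorem 3(i) holds for every slack in $[\gamma',\bar\gamma]$. If $\gamma<\gamma'$, applying that part with slack $\gamma'$ gives $n\ge ct/(\alpha\log^6(1/\alpha))$. If $\gamma\ge\gamma'$, parts (i) and (ii) give the two remaining terms, because either $\eta=0$ or $\alpha^{K\gamma}\ge e^{-K}$. □

## E. Auxiliary Lemmas

**Lemma 17** (Lovász & Vempala, 2007; Balcan & Long, 2013). *Linear images and independent sums of log-concave vectors are log-concave. Moreover:*

1. *An isotropic log-concave variable $X\in\mathbb R$ has density at most $1$ everywhere and at least $1/8$ at zero. It satisfies $\Pr(|X|>s)\le e^{1-s}$.*
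2. *An isotropic log-concave density on $\mathbb R^k$ is at most $2^{8k}k^{k/2}$.*
3. *Under an isotropic log-concave law, two homogeneous halfspaces disagree with probability at most $K$ times the angle between them.*

**Lemma 18** (Zhang, 2018, Theorem 1 and its proof). *There is $c_0>0$ with the following property. Suppose Assumption 1 holds and a $t$-sparse unit vector $w^*$ has error at most $c_0\rho$. A polynomial-time algorithm returns, with probability $1-\delta/5$, a $t$-sparse unit vector within distance $\rho$ of $w^*$. It uses $t\cdot\mathrm{polylog}(d/(\rho\delta))$ labels and $(t/\rho)\cdot\mathrm{polylog}(d/(\rho\delta))$ instances.*

**Lemma 19** (Maurey's sparsification). *Suppose $\|z\|_\infty\le\ell$ on $\mathcal P$. For every vector $e$ and tolerance $\theta'>0$, there is a vector $\tilde e$ supported within $\mathrm{supp}(e)$ such that*
$$\|\tilde e-e\|_\star\le\theta',\qquad\|\tilde e\|_0\le N:=\big\lceil K\ell^3\|e\|_1^2/\theta'^2\big\rceil.$$
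*It can be found with probability $1-\delta/5$ in time polynomial in $N,m,d$ and $\log(1/\delta)$.*

*Proof.* Assume $e\ne0$. Choose $i$ with probability $|e_i|/\|e\|_1$, and take the $i$-th basis vector times $\|e\|_1\mathrm{sign}(e_i)$. Let $\tilde e$ be the average of $N$ independent copies. Then $\mathbb E\tilde e=e$ and $\mathbb E\|\tilde e-e\|^2\le\|e\|_1^2/N$.

Markov's inequality controls the Euclidean error. Hoeffding's inequality controls the error on each of the $m^2$ pairs, and $\log m=O(\ell)$. Hence $\|\tilde e-e\|_\star\le\theta'$ with probability at least $1/2$. This condition can be checked, so $O(\log(1/\delta))$ trials suffice. □
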